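\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}

\title{A short convergence proof of AMSGrad\\
for weakly convex constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alacaoglu, Malitsky and Cevher that
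AMSGrad, applied to a constrained weakly convex problem, drives the gradient of
the Moreau envelope to zero at the rate $\tilde{\mathcal O}(T^{-1/4})$. The
proof is a one-step descent inequality for a single potential: the Moreau
envelope in the metric of the previous iteration, tilted by a linear term that
stores the momentum. The algorithm and the stationarity measure are unchanged,
and no assumption is added. Every constant is at most its original value, and
the condition $\beta_1^2<\beta_2$ is no longer needed for the rate.
\end{abstract}

\section{Introduction}
AMSGrad~\cite{reddi} is a variant of Adam~\cite{adam} whose diagonal
preconditioner never decreases. Alacaoglu, Malitsky and Cevher~\cite{amc} proved
that it converges on the problem
\begin{equation}\label{eq:prob}
\min_{x\in\cX}\ \bigl\{f(x)=\E_\xi[f(x;\xi)]\bigr\},
\end{equation}
with $f$ weakly convex and $\cX$ closed and convex. Their theorem allows one
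sample per iteration, constant parameters $\beta_1,\beta_2$, and an unbounded set
$\cX$.

For projected SGD, the corresponding result of Davis and Drusvyatskiy~\cite{dd}
takes a few lines. One bounds the Moreau envelope at $x_{t+1}$ by testing it at
the proximal point $\hat x_t$ of $x_t$. Two things obstruct this argument for
AMSGrad. First, the step follows the momentum $m_t$ rather than the stochastic
subgradient $g_t$. Second, $\hat x_t$ is defined through a metric that depends on
$g_t$, so the noise term need not have mean zero. In~\cite{amc}, each obstruction
is met by a decomposition across consecutive iterations. Both decompositions
produce step size differences, increments of $x_t$, and increments of $\hat x_t$.
The increments of $\hat x_t$ must then be cancelled against a third estimate.

\textbf{Contributions.} We prove~\cite[Theorem 1]{amc} without either
decomposition.
\begin{itemize}
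\item We put the momentum inside the envelope as a linear term. With suitable
weights, an exact identity then replaces $m_t$ by $g_t$.
\item We test this envelope at the proximal point of $x_t$ in the
\emph{previous} metric. That point is known before $g_t$ is drawn, so the noise
has mean zero. To return to $\hat x_t$, we use that a larger metric gives a
larger envelope.
\end{itemize}
The argument needs two elementary lemmas, both proved here, and no result
from~\cite{amc}. Table~\ref{tab} compares the two proofs.

\subsection{Related work}
The closest work is~\cite{amc}, which contains the only earlier proof we know
of the theorem in this generality. Its framework, and ours, comes
from~\cite{dd}. Using the strong convexity of the proximal subproblem to absorb
linear error terms is also an idea of~\cite{amc}. There it acts across
iterations, while we use it only within one iteration.

Nazari, Tarzanagh and Michailidis~\cite{nazari} study a family of methods
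containing AMSGrad. They also telescope an envelope in the previous metric, but
test it at $\hat x_t$. Their rate for the projected method assumes a bounded
domain and a geometrically decaying $\beta_1$. Alacaoglu and Lyu~\cite{al} treat
heavy ball and scalar AdaGrad for smooth constrained problems with dependent
data, where the metric is fixed.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Issue & Proof in~\cite{amc} & This proof\\
\midrule
momentum & summation by parts (Lemma 3), three-way split
 & identity~\eqref{eq:mom}\\
$\hat x_t$ depends on $g_t$ & decoupling (Lemma 2), four error terms
 & test point $y_t$ and~\eqref{eq:back}\\
$\hat x_{t+1}-\hat x_t$ & three estimates that must cancel & does not appear\\
$\alpha_t-\alpha_{t+1}$ & two additional sums & does not appear\\
\bottomrule
\end{tabular}
\caption{Comparison of the two proofs. Throughout, statement numbers and
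constants of~\cite{amc} refer to its arXiv version of June 2020.}
\label{tab}
\end{table}

Both of our devices have relatives. After completing the square, the linear term
becomes a shift of the center of the envelope. For $\cX=\R^d$ and constant
steps, the shifted center is the heavy ball point
$x_t+\frac{\beta_1}{1-\beta_1}(x_t-x_{t-1})$ of~\cite{gfj}. Mai and
Johansson~\cite{mj} and Deng and Gao~\cite{dg} evaluate the Moreau envelope at
this point to analyze nonadaptive methods. Auxiliary step sizes for momentum
with varying parameters appear in~\cite{sebbouh,wy}. Delaying an adaptive step
size to remove its dependence on $g_t$ is common, see~\cite{lo} and the analysis
of scalar AdaGrad in~\cite{amc}. We apply this delay to the proximal point.

\begin{algorithm}[t]
\caption{AMSGrad~\cite{reddi}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1\in\cX$, $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$,
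$\beta_1,\beta_2\in[0,1)$, $m_0=v_0=0$, $\hat v_0=\delta\mathbf 1$ with
$\delta>0$.
\FOR{$t=1,\dots,T$}
\STATE draw $\xi_t$ and compute $g_t\in\partial f(x_t;\xi_t)$
\STATE $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
\STATE $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\STATE $\hat v_t=\max(\hat v_{t-1},v_t)$
\STATE $x_{t+1}=P_\cX^{\hat v_t^{1/2}}(x_t-\alpha_t\hat v_t^{-1/2}m_t)$
\ENDFOR
\STATE \textbf{Output:} $x_{t^*}$, with $t^*$ independent and uniform on
$\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Notation}
Operations on vectors act coordinatewise, and $\|\cdot\|$ is the Euclidean norm.
For a positive vector $v$, let $\|x\|_v^2=\sum_iv_ix_i^2$. The projection onto
$\cX$ in this norm is $P^v_\cX$. It satisfies
$\|y-P^v_\cX(x)\|_v\le\|y-x\|_v$ for all $y\in\cX$.

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.
In that case, every $q$ in the regular subdifferential $\partial f(x)$
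satisfies~\cite[Lemma 2.1]{dd}
\begin{equation}\label{eq:wc}
f(y)\ge f(x)+\lr{q,y-x}-\tfrac\rho2\|y-x\|^2\qquad\text{for all }y.
\end{equation}
Let $\cF_t=\sigma(\xi_1,\dots,\xi_{t-1})$. The vectors $x_t$, $m_{t-1}$ and
$\hat v_{t-1}$ are $\cF_t$-measurable.

\begin{assumption}\label{as}~\\
$\bullet$ $f\colon\R^d\to\R$ is $\rho$-weakly convex for some $\rho>0$.\\
$\bullet$ $\cX$ is closed and convex, and $f\ge f^\star$ on $\cX$.\\
$\bullet$ For all $t$, $\|g_t\|_\infty\le G$ and
$q_t:=\E[g_t\mid\cF_t]\in\partial f(x_t)$.
\end{assumption}
These are the hypotheses of~\cite{amc}, where unbiasedness is stated in Lemma 2.
They imply $\|m_t\|_\infty\le G$ and $\|q_t\|^2\le dG^2$.

\section{Algorithm and preliminaries}
The method is given in Algorithm~\ref{alg}. As in~\cite{amc}, fix
$\bar\rho=2\rho/\sqrt\delta$. We absorb this factor into the metric, its dual,
and the step size:
\[
\|x\|_t^2=\bar\rho\,\|x\|^2_{\hat v_t^{1/2}},\qquad
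\|u\|_{t,*}^2=\bar\rho^{-1}\|u\|^2_{\hat v_t^{-1/2}},\qquad
\eta_t=\bar\rho\,\alpha_t .
\]
Since $\delta\mathbf 1\le\hat v_{t-1}\le\hat v_t$, we have
\begin{equation}\label{eq:norms}
2\rho\|x\|^2\le\|x\|_{t-1}^2\le\|x\|_t^2,\qquad
\|u\|_{t,*}^2\le\|u\|^2/(2\rho).
\end{equation}
Let $s_t=\eta_t\|m_t\|_{t,*}=\|\alpha_t\hat v_t^{-1/2}m_t\|_t$ be the length of
the step before projection, and let $s_0=0$. The projection property gives, for
every $y\in\cX$,
\begin{equation}\label{eq:proj}
\tfrac12\|y-x_{t+1}\|_t^2\le\tfrac12\|y-x_t\|_t^2+\eta_t\lr{m_t,y-x_t}
+\tfrac12s_t^2 .
\end{equation}
The choice $y=x_t$ shows that $\|x_t-x_{t+1}\|_t\le s_t$.

\textbf{Near stationarity.} The Moreau envelope in the metric of iteration
$t\ge0$, written $\phi^t_{1/\bar\rho}$ in~\cite{amc}, is
\[
\phi^t(x)=\min_{y\in\cX}\bigl\{f(y)+\tfrac12\|y-x\|_t^2\bigr\}.
\]
By~\eqref{eq:norms}, $\phi^{t-1}\le\phi^t$. Let $\hat x_t$ be the minimizer for
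$x=x_t$. The envelope is differentiable, and
$\nabla\phi^t(x_t)=\bar\rho\,\hat v_t^{1/2}(x_t-\hat x_t)$. This
is~\cite[Lemma 2.2]{dd} after rescaling the coordinates. The stationarity
measure of~\cite{amc} is therefore
\begin{equation}\label{eq:measure}
\|\nabla\phi^t(x_t)\|^2_{\hat v_t^{-1/2}}=\bar\rho\,\|x_t-\hat x_t\|_t^2 .
\end{equation}
When it is small, $x_t$ lies near $\hat x_t$, and $\hat x_t$ nearly satisfies the
optimality condition of~\eqref{eq:prob}.

\section{Convergence analysis}
\subsection{Preliminary results}
The two lemmas below are proved in Appendix~\ref{app}, each in a few lines. The
first is the only place where the descent argument uses weak convexity. Its
part~(b) is the basic estimate of~\cite{dd}.

\begin{lemma}\label{lem:prox}
Let Assumption~\ref{as} hold, and let $x\in\cX$ and $k\ge0$. The function
$\psi(y)=f(y)+\frac12\|y-x\|_k^2$ has a unique minimizer $z$ on $\cX$, and
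\begin{itemize}
\item[(a)] $\lr{u,y-z}\le\psi(y)-\psi(z)+\|u\|_{k,*}^2$ for all $y\in\cX$ and
$u\in\R^d$;
\item[(b)] $\lr{q,x-z}\ge\frac12\|x-z\|_k^2$ and $\|x-z\|\le\|q\|/\rho$ for all
$q\in\partial f(x)$.
\end{itemize}
\end{lemma}

The second is a pointwise form of a familiar bound for Adam-type
methods~\cite{adam,reddi}. Its second part serves only to match the constants
of~\cite{amc}.

\begin{lemma}\label{lem:m}
Under Assumption~\ref{as}, $\|m_t\|^2_{\hat v_t^{-1/2}}\le M$ for all $t$, with
$M=dG^2/\sqrt\delta$. If $\gamma=\beta_1^2/\beta_2<1$, the same holds with
\[
M=\frac{(1-\beta_1)\,dG}{\sqrt{(1-\beta_2)(1-\gamma)}} .
\]
\end{lemma}

We now turn to the momentum. A subgradient $g_t$ enters every later step with a
geometrically decaying weight. Its effective step size is thus an average of the
\emph{future} step sizes. Accordingly, let $b=\frac{\beta_1}{1-\beta_1}$ and
define
\[
\tau_{T+1}=\eta_T,\qquad
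\tau_t=(1-\beta_1)\eta_t+\beta_1\tau_{t+1}\quad(t=T,\dots,1),\qquad
p_t=b\,\tau_t\,m_{t-1}.
\]
The vector $p_t$ is the part of the past subgradients that has yet to be
applied. The recursions for $\tau_t$ and $m_t$ give
\begin{equation}\label{eq:mom}
\eta_tm_t+p_{t+1}=\frac{\tau_t}{1-\beta_1}\,m_t=p_t+\tau_tg_t .
\end{equation}
The numbers $\tau_t$ are deterministic. Since $\eta_t$ is nonincreasing, backward
induction gives $\eta_T\le\tau_{t+1}\le\tau_t\le\eta_t$ for $1\le t\le T$.
Together with $p_1=0$, this yields
\begin{equation}\label{eq:p}
\|p_{t+1}\|_{t,*}\le b\,s_t\qquad(0\le t\le T).
\end{equation}

\subsection{Main result}
\begin{theorem}\label{th}
Let Assumption~\ref{as} hold, and let $M$ be either constant from
Lemma~\ref{lem:m}. The output of Algorithm~\ref{alg} satisfies
\[
\E\|\nabla\phi^{t^*}(x_{t^*})\|^2_{\hat v_{t^*}^{-1/2}}
\le\frac{2}{\alpha\sqrt T}\Bigl[C_1+\alpha^2(1+\log T)\,C_2+C_3\Bigr],
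\]
where $C_1=\phi^0(x_1)-f^\star$,
\[
C_2=\frac{2\rho}{\delta}dG^2
+\frac{2\rho}{\sqrt\delta}\Bigl(\frac12+b+b^2\Bigr)M,\qquad
C_3=\frac{2dG^2}{\rho\sqrt\delta}\sum_{i=1}^d
\E\bigl[\hat v_{T,i}^{1/2}-\sqrt\delta\bigr].
\]
\end{theorem}

\begin{proof}
The potential is
\[
V_t=\min_{y\in\cX}\Phi_t(y),\qquad
\Phi_t(y)=f(y)+\tfrac12\|y-x_t\|_{t-1}^2+\lr{p_t,y-x_t}.
\]
We define an $\cF_t$-measurable test point, and the cost of changing the metric
at that point:
\[
y_t=\argmin_{y\in\cX}\bigl\{f(y)+\tfrac12\|y-x_t\|_{t-1}^2\bigr\},\qquad
\varepsilon_t=\tfrac12\|y_t-x_t\|_t^2-\tfrac12\|y_t-x_t\|_{t-1}^2 .
\]
By~\eqref{eq:p}, $\lr{p_{t+1},x_t-x_{t+1}}\le bs_t^2$. Hence~\eqref{eq:proj} and
then~\eqref{eq:mom} give
\begin{align}
V_{t+1}\le\Phi_{t+1}(y_t)
&\le f(y_t)+\tfrac12\|y_t-x_t\|_t^2+\lr{\eta_tm_t+p_{t+1},y_t-x_t}
+(\tfrac12+b)s_t^2\notag\\
&=\Phi_t(y_t)+\tau_t\lr{g_t,y_t-x_t}+\varepsilon_t+(\tfrac12+b)s_t^2 .
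\label{eq:step}
\end{align}

$\bullet$ \emph{Bound for $\Phi_t(y_t)$.}
Apply Lemma~\ref{lem:prox}(a) with $x=x_t$, $k=t-1$ and $u=-p_t$, so that
$z=y_t$. It reads $\Phi_t(y_t)\le\Phi_t(y)+\|p_t\|^2_{t-1,*}$ for all $y\in\cX$.
By~\eqref{eq:p},
\begin{equation}\label{eq:almost}
\Phi_t(y_t)\le V_t+b^2s_{t-1}^2 .
\end{equation}

$\bullet$ \emph{Bound for $\tau_t\lr{g_t,y_t-x_t}$.}
This term equals
$N_t+\tau_t\lr{q_t,\hat x_t-x_t}+\tau_t\lr{q_t,y_t-\hat x_t}$, where
$N_t=\tau_t\lr{g_t-q_t,y_t-x_t}$. Apply Lemma~\ref{lem:prox} with $x=x_t$ and
$k=t$, so that $z=\hat x_t$. Part (b) and $\tau_t\ge\eta_T$ give
\begin{equation}\label{eq:descent}
\tau_t\lr{q_t,\hat x_t-x_t}\le-\frac{\eta_T}{2}\|x_t-\hat x_t\|_t^2 .
\end{equation}
Part (a) with $y=y_t$ and $u=\tau_tq_t$, followed by $\phi^{t-1}\le\phi^t$
and~\eqref{eq:norms}, gives
\begin{equation}\label{eq:back}
\tau_t\lr{q_t,y_t-\hat x_t}
\le\phi^{t-1}(x_t)+\varepsilon_t-\phi^t(x_t)+\tau_t^2\|q_t\|_{t,*}^2
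\le\varepsilon_t+\frac{dG^2}{2\rho}\eta_t^2 .
\end{equation}

\textbf{Summing up.} Inserting \eqref{eq:almost}--\eqref{eq:back}
into~\eqref{eq:step}, we obtain
\begin{equation}\label{eq:one}
\frac{\eta_T}{2}\|x_t-\hat x_t\|_t^2\le V_t-V_{t+1}+N_t+2\varepsilon_t
+(\tfrac12+b)s_t^2+b^2s_{t-1}^2+\frac{dG^2}{2\rho}\eta_t^2 .
\end{equation}
At the endpoints, $V_1=\phi^0(x_1)$, and Young's inequality gives
$V_{T+1}\ge f^\star-\frac12\|p_{T+1}\|_{T,*}^2\ge f^\star-b^2s_T^2$.
By Lemma~\ref{lem:prox}(b), $\|y_t-x_t\|^2\le dG^2/\rho^2$. Thus $y_t-x_t$ is
bounded and $\cF_t$-measurable, so $\E N_t=0$. The same bound yields
\begin{equation}\label{eq:eps}
2\varepsilon_t\le\frac{\bar\rho\,dG^2}{\rho^2}\sum_{i=1}^d
\bigl(\hat v_{t,i}^{1/2}-\hat v_{t-1,i}^{1/2}\bigr),
\qquad\text{and so}\qquad \E\sum_{t=1}^T2\varepsilon_t\le C_3 .
\end{equation}
Finally, $s_t^2\le\bar\rho\,\alpha_t^2M$ by Lemma~\ref{lem:m}. We
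sum~\eqref{eq:one}, take expectations, and use~\eqref{eq:measure}:
\begin{equation}\label{eq:final}
\frac{\alpha_T}{2}\sum_{t=1}^T\E\|\nabla\phi^t(x_t)\|^2_{\hat v_t^{-1/2}}
\le C_1+C_2\sum_{t=1}^T\alpha_t^2+C_3 .
\end{equation}
The claim follows from $T\alpha_T=\alpha\sqrt T$ and
$\sum_{t\le T}\alpha_t^2\le\alpha^2(1+\log T)$.
\end{proof}

\subsection{Discussion}
We check that Theorem~\ref{th} contains~\cite[Theorem 1]{amc}. That theorem
assumes $\gamma<1$. With the second value of $M$, and after substituting
$\hat D=2\sqrt dG/\rho$, its constants are
\begin{align*}
C_1'&=\phi^1(x_1)-f^\star+\frac{8\alpha b\,dG^2}{\sqrt\delta},\qquad
C_3'=\frac{8dG^2}{\rho\sqrt\delta}\sum_{i=1}^d\E\,\hat v_{T+1,i}^{1/2},\\
C_2'&=\frac{5\rho}{\delta}dG^2
+\frac{2\rho}{\sqrt\delta}\Bigl(1+\frac{G}{\sqrt\delta}+b+2b^2\Bigr)M .
\end{align*}
Since $\phi^0\le\phi^1$ and $\hat v_T\le\hat v_{T+1}$, we have $C_j\le C_j'$ for
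$j=1,2,3$. The prefactor $2/(\alpha\sqrt T)$ is the same.

\begin{remark}
The bound in~\cite{amc} is printed without the factor $\alpha^2$ in front of
$C_2'$, because its proof uses $\sum_t\alpha_t^2\le1+\log T$. This is valid for
$\alpha\le1$, and in that range Theorem~\ref{th} implies the bound exactly as
printed. For general $\alpha$, that proof also produces the factor $\alpha^2$,
and the bound without it is false. To see this, take $T=1$, $\beta_1=0$ and a
nonstationary $x_1$. The left side is positive and independent of $\alpha$,
while the printed right side tends to $0$ as $\alpha\to\infty$.
\end{remark}

\textbf{Dependence on $\beta_1$ and $\beta_2$.} The momentum term of $C_1'$ is
gone, because~\eqref{eq:mom} is exact even for varying step sizes. With the first
value of $M$, the rate holds for all $\beta_1,\beta_2\in[0,1)$.

\textbf{Dependence on $d$ and $\delta$.} The term $G/\sqrt\delta$ of $C_2'$ is
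gone, because the metric change is evaluated at $y_t-x_t$, which
Lemma~\ref{lem:prox} bounds directly. In the worst case $C_3$ is of order $d^2$,
as in~\cite{amc}.

\section{Applications and extensions}
\subsection{Applications}
\textbf{RMSprop.} For $\beta_1=0$, Algorithm~\ref{alg} is RMSprop with the
maximum step. Then $p_t=0$ and $\tau_t=\eta_t$, and the potential is just
$\phi^{t-1}(x_t)$.

\textbf{SGD with momentum.} Suppose the metric is frozen at
$\hat v_t=\mathbf 1$, with $\delta=1$. Then $y_t=\hat x_t$ and $\varepsilon_t=0$,
and the proof gives the bound with $M=dG^2$ and $C_3=0$. If also $\beta_1=0$, the
argument becomes that of~\cite{dd}.

\subsection{An extension: Matrix metrics and other step sizes}
The formula for $v_t$ was used only in the second part of Lemma~\ref{lem:m}. We
may therefore replace $\diag(\hat v_t^{1/2})$ by a symmetric matrix $H_t$ in the
update, the projection and the envelope.

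\begin{corollary}
Let Assumption~\ref{as} hold. Let $H_t$ be $\cF_{t+1}$-measurable with
$\sqrt\delta I\preceq H_0\preceq H_1\preceq\cdots$, and let $\alpha_t>0$ be
deterministic and nonincreasing. Then, with $M=dG^2/\sqrt\delta$,
\[
\E\|\nabla\phi^{t^*}(x_{t^*})\|^2_{H_{t^*}^{-1}}\le\frac{2}{T\alpha_T}
\Bigl[C_1+C_2\sum_{t=1}^T\alpha_t^2
+\frac{2dG^2}{\rho\sqrt\delta}\,\E\tr(H_T-H_0)\Bigr].
\]
\end{corollary}
\begin{proof}
Inequalities~\eqref{eq:norms} and~\eqref{eq:proj} hold for
$\|x\|_t^2=\bar\rho\lr{x,H_tx}$, and $\lr{m_t,H_t^{-1}m_t}\le M$. The derivation
of~\eqref{eq:final} changes only in~\eqref{eq:eps}, where we use
$\lr{x,(H_t-H_{t-1})x}\le\|x\|^2\tr(H_t-H_{t-1})$.
\end{proof}
In particular, for uniformly bounded metrics, the constant step
$\alpha_t=\alpha/\sqrt T$ gives the bound $\mathcal O(1/\sqrt T)$ with no
logarithm.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
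By~\eqref{eq:norms}, $\frac14\|\cdot\|_k^2-\frac\rho2\|\cdot\|^2$ is a
nonnegative quadratic form, so $\psi-\frac14\|\cdot\|_k^2$ is convex. Hence
$\psi$ has a unique minimizer $z$ on $\cX$, and
\begin{equation}\label{eq:growth}
\psi(y)-\psi(z)\ge\tfrac14\|y-z\|_k^2\qquad\text{for all }y\in\cX .
\end{equation}
Part (a) follows from Young's inequality
$\lr{u,y-z}\le\frac14\|y-z\|_k^2+\|u\|_{k,*}^2$.

For part (b), take $y=x$ in~\eqref{eq:growth} to get
$f(x)-f(z)\ge\frac34\|x-z\|_k^2$. By~\eqref{eq:wc} and~\eqref{eq:norms},
\[
\|q\|\,\|x-z\|\ge\lr{q,x-z}\ge f(x)-f(z)-\tfrac14\|x-z\|_k^2
\ge\tfrac12\|x-z\|_k^2\ge\rho\|x-z\|^2 .
\]
This chain contains both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:m}]
The first bound follows from $|m_{t,i}|\le G$ and $\hat v_{t,i}\ge\delta$. If
$\gamma<1$, the Cauchy--Schwarz inequality gives
\[
m_{t,i}^2=(1-\beta_1)^2\Bigl(\sum_{j=1}^t\beta_1^{t-j}g_{j,i}\Bigr)^2
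\le(1-\beta_1)^2\Bigl(\sum_{j=1}^t\gamma^{t-j}\Bigr)
\Bigl(\sum_{j=1}^t\beta_2^{t-j}g_{j,i}^2\Bigr)
\le\frac{(1-\beta_1)^2\,\hat v_{t,i}}{(1-\gamma)(1-\beta_2)} .
\]
Take square roots, multiply by
$|m_{t,i}|\,\hat v_{t,i}^{-1/2}\le G\,\hat v_{t,i}^{-1/2}$, and sum over $i$.
\end{proof}

\end{document}
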